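# A Short Proof of the Parametric Rounding Bound for Store-Specific Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a retailer cannot send every product to every store, the assortments of its stores must be chosen together. Çetin and Martínez-de-Albéniz (2025) relax this problem under multinomial logit demand, and bound in closed form the revenue lost by rounding one product. We give a short proof of their bound, using a change of variable, one Cauchy–Schwarz inequality and a threshold. It needs neither the fractional optimum nor a worst-case instance. As in the original proof, stores have room for the product, it is sent where it adds the most revenue, and its weight is compared with that of the other options on offer. We show by examples that none of these three conventions can be dropped, and that the bound is attained.

**Key words:** assortment planning, product allocation, multinomial logit, continuous relaxation, rounding

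## 1. Introduction

A product in limited supply can be placed in only some of a retailer's stores, and its value in each store depends on what else is offered there. Çetin and Martínez-de-Albéniz (2025), henceforth ÇM, study this allocation decision under multinomial logit (MNL) demand. Since the problem is NP-hard, they solve a continuous relaxation and round its solution. Their main quantitative result is their Theorem 3, the *parametric upper bound*. It limits the loss from rounding one product in terms of the number of stores, the supply of the product and its relative attractiveness.

The argument for that theorem, in their Appendix A.7, goes through two nested optimization problems. The inner one finds the best fractional allocation, by solving Karush–Kuhn–Tucker conditions in closed form. The outer one finds the worst margins, by a two-case perturbation argument. The bound then follows by substitution. The closed form requires that the product lower the revenue of no store, and it gives the fractional optimum only if the stationary point lies in the unit cube.

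In this paper, we obtain the bound without solving either problem. We measure a fractional allocation by the share of the full revenue gain that it secures in each store. Revenue is linear in these shares, and the margins play no part in their definition. The Cauchy–Schwarz inequality bounds their sum by a multiple of the supply, and that multiple is exactly the constant of ÇM.

We make two contributions. First, we give this proof. It covers the whole setting of ÇM's proof, and it applies to any feasible allocation in which the stores carrying the product have room for a full unit of it. Boundary solutions, unprofitable stores and other fractional products need no separate treatment. Second, we settle how the theorem must be read. The main text of ÇM and their proof use different attractiveness ratios and different rounding rules, and only the proof assumes spare store capacity. We prove the theorem with the conventions of their proof, and show that it is false under each of the three alternatives.

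We review related work in §2 and set up the model in §3. Section 4 states the results and examples, and §5 concludes. The proofs are in Appendix A.

## 2. Literature Review

Two lines of research bear on this paper. The problem comes from assortment planning, and the tools come from fractional programming and knapsack problems.

### 2.1. Assortment planning

A single MNL store is easy to optimize, both without constraints (Talluri and van Ryzin 2004) and under totally unimodular ones (Sumida et al. 2021). Product fixed costs make the problem hard, and Kunnumkal and Martínez-de-Albéniz (2019) derive guarantees for that case from a continuous relaxation. Barré et al. (2023) link several assortments through a minimum number of displays per product, whereas limited supply imposes a maximum.

The closest work is ÇM, and we know of no other proof of their bound. We take from them the model, the constant, the rounding rule, and the expression for the revenue added by one product. Our contribution is the argument that leads from that expression to the constant.

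### 2.2. Fractional programming and knapsack problems

Linearizing a ratio by a change of variable goes back to Charnes and Cooper (1962). He et al. (2023) develop such projective transformations, with applications to assortments. Our change of variable is a one-dimensional instance. It writes a fractional offer as a lottery between offering and withholding the product, in the spirit of the randomized offer sets of Topaloglu (2013).

Our last step is the classical threshold bound for the continuous knapsack problem (Dantzig 1957), which we derive in one line. El Housni and Hennebelle (2026) use a bound of the same form for an MNL problem with random product availability.

## 3. Problem Formulation

Let $J=\{1,\dots,n\}$ be the products and $S=\{1,\dots,m\}$ the stores. Store $s$ has market potential $\omega_s\ge 0$, no-purchase weight $v_{0s}>0$ and integer capacity $k_s$. In that store, product $j$ has margin $r_{js}\ge 0$ and preference weight $v_{js}>0$. The supply of product $j$ suffices for $q_j\in\{1,\dots,m\}$ stores. The continuous relaxation is

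$$
\begin{aligned}
\max\quad & Z(\boldsymbol x)=\sum_{s\in S}\omega_s\,\frac{\sum_{j\in J}r_{js}v_{js}x_{js}}{v_{0s}+\sum_{j\in J}v_{js}x_{js}}\\
\text{s.t.}\quad & \sum_{s\in S}x_{js}\le q_j,\qquad \sum_{j\in J}x_{js}\le k_s,\qquad 0\le x_{js}\le 1,\qquad \forall j\in J,\ s\in S.
\end{aligned}
\tag{1}
$$

We write $z^{\rm FRAC}$ for its optimal value. The retailer's problem further requires $x_{js}\in\{0,1\}$.

Fix a feasible allocation $\boldsymbol x$ and a product $j$. We round this product while the others keep their values, which may be fractional. Let $R_s(t)$ be the revenue of store $s$ when $x_{js}$ is replaced by $t\in[0,1]$.

**Attractiveness ratios.** We compare the weight of the other options on offer with that of product $j$:

$$
\beta_{js}:=\frac{v_{0s}+\sum_{i\ne j}v_{is}x_{is}}{v_{js}}>0. \tag{2}
$$

This is the ratio $B_i/v_i$ in Appendix A.7 of ÇM.

**Store capacities.** We say that store $s$ *has room* if $1+\sum_{i\ne j}x_{is}\le k_s$. The proof of ÇM assumes that all stores do. We need this only for stores with $x_{js}>0$. That condition is automatic if $k_s\ge n$ for all $s$. It is also automatic if the other products are integral, because $\sum_{i\ne j}x_{is}$ is then an integer smaller than $k_s$ whenever $x_{js}>0$.

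**Rounding.** The *gain* of store $s$ is

$$
\lambda_s:=\max\{R_s(1)-R_s(0),\,0\}
$$

if it has room, and $\lambda_s:=0$ otherwise. Let $T$ consist of $q_j$ stores with the largest gains, with ties broken arbitrarily. The rounded allocation $\hat{\boldsymbol x}$ places product $j$ in the stores of $T$ with positive gain, and nowhere else. This is the rule in Step 2 of ÇM's proof, extended to skip stores that are full or unprofitable. When $Z(\hat{\boldsymbol x})>0$, the degradation factor is $\Delta_j:=Z(\boldsymbol x)/Z(\hat{\boldsymbol x})$.

## 4. Analytical Results

### 4.1. The Parametric Guarantee

We begin with the bound for a single product.

**Theorem 1. (Parametric upper bound; Theorem 3 of ÇM).** *Let $\boldsymbol x$ be feasible for (1), and let $j$ be a product such that every store with $x_{js}>0$ has room. With the ratios (2), define*

$$
C_j:=\frac1{q_j}\left(m+\sum_{s\in S}\beta_{js}-\frac{\Big(\sum_{s\in S}\sqrt{\beta_{js}(\beta_{js}+1)}\Big)^2}{q_j+\sum_{s\in S}\beta_{js}}\right). \tag{3}
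$$

*Then the allocation $\hat{\boldsymbol x}$, rounded by largest gains, is feasible for (1) and satisfies $Z(\boldsymbol x)\le C_j\,Z(\hat{\boldsymbol x})$. That is, $\Delta_j\le C_j$.*

The proof, in Appendix A.1, explains the formula. Placing a fraction $t$ of the product in store $s$ secures the share $(\beta_{js}+1)t/(\beta_{js}+t)$ of the full gain. A fractional allocation collects at most one full share per store, and at most $q_jC_j$ shares in total. Rounding collects the $q_j$ most valuable full shares, so it loses at most a factor $C_j$.

We next recover the two expressions behind Corollaries 1 and 2 of ÇM, which depend only on the sum of the ratios.

**Corollary 1. (Optimistic and pessimistic values).** *For any positive ratios with sum $b=\sum_{s\in S}\beta_{js}$,*

$$
\frac{m+b}{q_j+b}\;\le\; C_j\;\le\;\frac{mq_j+(m+q_j-1)\,b}{q_j(q_j+b)}.
$$

*The first inequality is an equality when the ratios are equal. The second gives $C_j\le m$ when $q_j=1$.*

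The ratios (2) change as other products are rounded. The same proof gives constants that can be computed in advance.

**Corollary 2. (A bound independent of the allocation).** *Let $\bar C_j$ be the value of (3) with each $\beta_{js}$ replaced by $v_{0s}/v_{js}$. Then Theorem 1 holds with $\bar C_j$ in place of $C_j$. Suppose moreover that $k_s\ge n$ for all $s$, and let $F$ be the set of fractionally allocated products in an optimal solution of (1). Rounding them one at a time gives a feasible integer allocation whose revenue $z^{\rm RND}$ satisfies*

$$
z^{\rm FRAC}\le z^{\rm RND}\prod_{j\in F}\bar C_j .
$$

### 4.2. Tightness and the Role of the Assumptions

Three examples show that the conventions of §3 are needed. In each, $\boldsymbol x$ is optimal for (1), so restricting the theorem to fractional optima would not avoid them. The first example also shows that the bound is attained.

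**The attractiveness ratios.** Take one product with supply $q$, and $m$ identical stores with $v_{0s}=\beta$ and $v_{1s}=r_{1s}=\omega_s=k_s=1$. By concavity and symmetry, $x_{1s}=q/m$ is optimal, with revenue $mq/(q+m\beta)$. The best integer revenue is $q/(\beta+1)$. Hence

$$
\Delta_1=\frac{m+m\beta}{q+m\beta}=C_1,
$$

and Theorem 1 is tight for every $m$, $q$ and common ratio $\beta$.

The main text of ÇM defines the ratio as $(v_{0s}+\sum_{i\in J}v_{is})/v_{js}$, which counts every product, including $j$. Here that equals $\beta+1$. For $m=2$ and $q=\beta=1$, formula (3) would then give $6/5$, while $\Delta_1=4/3$. With that definition, the bound fails for every rounding rule.

**The rounding rule.** The algorithms in §4.2 of ÇM round to the stores with the largest fractional values. Take one product, two stores, $q_1=k_s=v_{0s}=r_{1s}=1$, weights $(v_{11},v_{12})=(3,27)$ and potentials $(\omega_1,\omega_2)=(81,100)$. Then

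$$
Z(\boldsymbol x)=\frac{243\,x_{11}}{1+3x_{11}}+\frac{2700\,x_{12}}{1+27x_{12}}.
$$

This function is concave, and both partial derivatives equal $27$ at $(2/3,1/3)$. That point is therefore optimal, with revenue $144$. Rounding to the larger fraction selects store 1 and earns $243/4$. The ratio is $64/27>2$, whereas (3) is at most $2$ for any positive ratios, by Corollary 1. The guarantee thus does not extend to rounding by fractional values.

**The store capacities.** Take two products and two stores, with every other parameter equal to one. No store can earn more than $1/2$, so setting all $x_{js}=1/2$ is optimal, with revenue $1$. With product 2 held fixed, neither store has room for product 1. It must be withdrawn, which leaves revenue $2/3$. The ratio is $3/2$, while $\beta_{1s}=3/2$ gives $C_1=5/4$.

## 5. Conclusion

We have proved the parametric bound of ÇM from one identity and two elementary inequalities. The constant measures how much supply a fractional allocation can effectively add by spreading a product across stores, which is why it does not depend on margins. For implementation, the examples show that stores should be ranked by revenue gain if the guarantee is to apply.

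When fractional products fill the stores, rounding one product at a time can violate the bound. A comparable guarantee for rounding several products jointly is a natural topic for further work.

## A. Appendix: Proofs

### A.1. Proof of Theorem 1

Write $q=q_j$, $\beta_s=\beta_{js}$ and $C=C_j$. Let $Z_0=\sum_s R_s(0)$ and $L=\sum_{s\in T}\lambda_s$. The allocation $\hat{\boldsymbol x}$ places product $j$ in at most $q$ stores, all with room. It is therefore feasible, and $Z(\hat{\boldsymbol x})=Z_0+L$.

**Step 1: Linearize the revenue.** By (2), $R_s(t)=(\beta_sR_s(0)+\omega_sr_{js}t)/(\beta_s+t)$. So $R_s(t)-R_s(0)$ is a constant multiple of $t/(\beta_s+t)$, which gives

$$
R_s(t)-R_s(0)=p_s(t)\,\big(R_s(1)-R_s(0)\big),\qquad p_s(t):=\frac{(\beta_s+1)\,t}{\beta_s+t}\in[0,1].
$$

Let $y_s=p_s(x_{js})$. Stores without room have $x_{js}=y_s=0$, so summing over stores yields

$$
Z(\boldsymbol x)\le Z_0+\sum_s\lambda_sy_s. \tag{4}
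$$

**Step 2: Bound the total share.** Let $\boldsymbol t\in[0,1]^m$ satisfy $\sum_s t_s\le q$. The Cauchy–Schwarz inequality, in the form $\sum_s a_s^2/d_s\ge(\sum_s a_s)^2/\sum_s d_s$ for $d_s>0$, gives

$$
\sum_s p_s(t_s)=\sum_s\left(\beta_s+1-\frac{\beta_s(\beta_s+1)}{\beta_s+t_s}\right)\le m+\sum_s\beta_s-\frac{\big(\sum_s\sqrt{\beta_s(\beta_s+1)}\big)^2}{q+\sum_s\beta_s}=qC. \tag{5}
$$

Taking $t_s=x_{js}$ shows that $\sum_s y_s\le qC$. Taking the indicator vector of $T$ makes the left side equal to $q$, so $C\ge 1$.

**Step 3: Compare with the best stores.** Let $\tau=\min_{s\in T}\lambda_s\ge0$. Then $\lambda_s-\tau$ is nonnegative on $T$ and nonpositive elsewhere. Since $0\le y_s\le 1$,

$$
\sum_s\lambda_sy_s=\tau\sum_s y_s+\sum_s(\lambda_s-\tau)\,y_s\le Cq\tau+(L-q\tau)\le CL,
$$

where the last inequality uses $L\ge q\tau$ and $C\ge1$. As $Z_0\ge0$, (4) now gives

$$
Z(\boldsymbol x)\le Z_0+CL\le C\,Z(\hat{\boldsymbol x}).\qquad\square
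$$

### A.2. Proof of Corollary 1

Let $a_s=\sqrt{\beta_{js}(\beta_{js}+1)}$. Then

$$
b(b+1)\le\Big(\sum_s a_s\Big)^2\le b(b+m).
$$

For the left inequality, expand the square and use $a_s^2=\beta_{js}^2+\beta_{js}$, together with $a_sa_{s'}\ge\beta_{js}\beta_{js'}$ for $s\ne s'$. The right inequality is Cauchy–Schwarz, and it is an equality when the ratios are equal. Substituting both in (3) gives the result. $\square$

### A.3. Proof of Corollary 2

For $t\in[0,1]$, the share $p_s(t)=t+t(1-t)/(\beta_s+t)$ is nonincreasing in $\beta_s$, and $\beta_s\ge v_{0s}/v_{js}$. Inequality (5) holds for any positive ratios. Applying it to the ratios $v_{0s}/v_{js}$ gives $\sum_s y_s\le q\bar C_j$ and $\bar C_j\ge1$. Step 3 uses only these two properties of the constant, which proves the first claim.

If $k_s\ge n$ for all $s$, every store has room at every stage. Rounding product $j$ preserves feasibility, leaves the other products unchanged, and retains at least the fraction $1/\bar C_j$ of the current revenue. Multiplying over $j\in F$ proves the second claim. $\square$
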